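# Escaping Equilibrium with Optimistic Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the last-iterate guarantee of Optimistic Mirror Descent in bilinear games extends to Optimistic Adam, the variant that Daskalakis, Ilyas, Syrgkanis and Zeng introduced for training GANs. We show that it fails by an exponential margin. For all decay rates $1/3<\beta_1<\beta_2<1$, including those of their experiments, we construct one $3\times3$ bilinear game with a unique equilibrium and the following property. For every small step size $\eta$, there is an open set of initial points within distance $O(1/\eta)$ of the equilibrium from which Optimistic Adam travels to distance $\exp(\Theta(1/\eta))$ and stays there. With slowly decaying step sizes it diverges to infinity. Gradients are exact throughout. The threshold $1/3$ is sharp: below it, Optimistic Adam with a small step size converges linearly in every bilinear game from every initial point.

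## 1 Introduction

Simultaneous gradient descent does not converge even in the zero-sum game $\min_x\max_y x^TAy$. Daskalakis et al. (2018) proposed to correct this with Optimistic Mirror Descent (OMD). They proved that, in a fixed bilinear game with small step size $\eta$, the distance of the last iterate from equilibrium eventually falls to $O(\sqrt\eta)$ times its initial value. To train GANs on images they applied the same correction to Adam (Kingma & Ba, 2015), with $\beta_1=0.5$ and $\beta_2=0.9$. The resulting algorithm, *Optimistic Adam*, came without a guarantee.

The theorem for OMD has since been sharpened to linear convergence (Liang & Stokes, 2019; de Montbrun & Renault, 2022). Guarantees for adaptive methods have concerned modified algorithms. Liu et al. (2020) treat Optimistic Adagrad. Dou & Li (2021) treat extragradient AMSGrad and point out that their proof does not extend to Optimistic Adam.

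The known negative results leave open how badly Optimistic Adam can behave in bilinear games. The counterexamples to Adam of Reddi et al. (2018) use losses that change between rounds. The spurious attractors of Hsieh et al. (2021) occur in games that are not convex-concave. Closest to our work, Gidel et al. (2019) show that positive momentum can destabilize game dynamics, and Feng et al. (2026) show that bilinear equilibria are locally unstable for Adam without optimism. Local instability, however, is compatible with a harmless oscillation on the scale of Adam's small constant $\epsilon$.

**Contributions.** We show that the instability on the scale of $\epsilon$ can power motion on an exponentially larger scale. In our example one pair of coordinates keeps oscillating with amplitude $O(\epsilon)$ and acts as an engine that drives the other two pairs outward. The game does not depend on the step size, and smaller steps make the final error worse. The construction also applies to ordinary Adam, for all $\beta_1<\beta_2$.

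We complement the example with a global convergence theorem. Together they identify the amount of optimism that Adam needs. For $\beta_1=0.5$, the optimistic correction must be more than $3/2$ times the standard one.

## 2 Preliminaries: Bilinear Games and Optimistic Adam

For the game $\min_x\max_y x^TAy$, write

$$z=(x,y),\qquad B=\begin{pmatrix}0&A\\-A^T&0\end{pmatrix},\qquad g_t=Bz_t .$$

The equilibria are the points with $Bz=0$. Let $L$ be the largest absolute row sum of $B$, which also bounds its spectral norm. A game with additional linear terms reduces to this form by a translation, provided it has an equilibrium.

Starting from $z_1$ and $m_0=v_0=u_0=0$, the algorithm performs the coordinatewise updates

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$

$$u_t=\frac{\hat m_t}{\sqrt{\hat v_t}+\epsilon},\qquad U_t=u_t+\alpha(u_t-u_{t-1}),\qquad z_{t+1}=z_t-\eta_tU_t,\tag{1}$$

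where $\hat m_t=m_t/(1-\beta_1^t)$ and $\hat v_t=v_t/(1-\beta_2^t)$. Optimistic Adam is the case $\alpha=1$, and Adam is the case $\alpha=0$. We assume $\epsilon>0$, $\alpha\ge0$ and $0\le\beta_1<\beta_2<1$. Set

$$\tau_i=\frac{\beta_i}{1-\beta_i},\qquad a=\tau_2-\tau_1>0,\qquad b=\tau_1+\frac12-\alpha .$$

**For Optimistic Adam, $b$ has the sign of $\beta_1-1/3$.**

Dividing $z$ by $\epsilon$ reduces (1) to the case $\epsilon=1$ with step size $h_t=\eta_t/\epsilon$. We use these units everywhere except in Section 4. We also use the functions

$$w(r)=\frac1{1+|r|},\qquad \varphi(r)=|r|-\log(1+|r|),\qquad \psi(r)=(a|r|-b)\,w(r)^2 .$$

Note that $\varphi'(r)=rw(r)$ and $\varphi''=w^2$.

## 3 An Illustrative Example: From a Small Cycle to an Engine

This section is informal and is not used in the proofs. Consider learning the mean of a one-dimensional Gaussian with a linear discriminator. After a translation this is a bilinear game with two gradient coordinates $(p,q)$.

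For small steps $u_t\approx\varphi'(g_t)$, and the energy $\varphi(p)+\varphi(q)$ is almost conserved. To the next order, a coordinate $r$ that moves by $d$ changes the energy by $-\psi(r)d^2$. For Optimistic Adam with $(\beta_1,\beta_2)=(0.5,0.9)$ we have $a=8$ and $b=1/2$. Gradients smaller than $1/16$ thus add energy, and larger ones remove it. One expects a limit cycle of size $O(\epsilon)$ in the original units.

Two features of this picture can be exploited. First, the damping is weak: an orbit of radius $W$ loses only $O(h\log W)$ energy per revolution. Second, in a larger game the signs of other, large gradient coordinates can shift the center of the small cycle. This changes both its frequency and the area that it tends to enclose.

We let these signs alternate between a *hot* state, with higher frequency and larger area, and a *cold* state, with lower frequency and smaller area. A slow switch preserves area. Switching from hot to cold therefore releases more energy than switching back consumes, as in an Otto engine. The surplus goes to the large coordinates and does not shrink with $h$. It exceeds the damping until $\log W$ is of order $1/h$.

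## 4 Last-Iterate Behavior of Optimistic Adam

The constants $c,C,h_0>0$ in this section depend only on $(\alpha,\beta_1,\beta_2)$. We first record what linearization gives. The proof is in Appendix A.3.

**Proposition 1.** *Let $b\ge0$ and $\eta_t=\eta\le h_0\epsilon/L$. If $z_1$ is not an equilibrium, then $g_t$ does not tend to zero.*

Our main result, proved in Appendix A.1, shows how large the error can be.

**Theorem 1 (Exponential Escape).** *Let $b>0$. There are $\kappa_1,\kappa_2,\delta_1,\delta_2>0$, depending only on $(\alpha,\beta_1,\beta_2)$, such that the following holds for the game with matrix*

$$A=\begin{pmatrix}1&0&0\\ \kappa_1&\delta_1&0\\ \kappa_2&0&\delta_2\end{pmatrix},$$

*whose only equilibrium is $z=0$.*

*(a) For every constant step size $\eta\le h_0\epsilon$, there is a nonempty open set of initial points, all with $\|z_1\|\le C\epsilon^2/\eta$, from which*

$$\epsilon\,e^{c\epsilon/\eta}\le\|z_t\|\le\epsilon\,e^{C\epsilon/\eta}\qquad\text{for all sufficiently large }t.$$

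*(b) Let $\eta>0$, $0<\gamma<1/3$ and $\eta_t=\eta(t+t_0)^{-\gamma}$. For every sufficiently large $t_0$, there is a nonempty open set of initial points from which $\|z_t\|=\Theta(t^{(1-\gamma)/2})$.*

Where OMD multiplies the initial distance by $O(\sqrt\eta)$ or less, Optimistic Adam can multiply it by $\exp(\Omega(1/\eta))$. The theorem also applies to any prescribed $\eta$ and $\epsilon$. Running (1) on $A/R$ is the same as running it on $A$ with $\epsilon$ replaced by $R\epsilon$. For large $R$, the games $A/R$ have norm at most one and a fixed condition number, and they amplify the initial distance by $\exp(\Omega(R))$.

The next result, proved in Appendix A.2, shows that the threshold cannot be moved.

**Theorem 2 (Convergence Below the Threshold).** *Let $b<0$ and $\eta_t=\eta\le h_0\epsilon/L$. In every bilinear game and from every initial point, $z_t$ converges to an equilibrium at a linear rate.*

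Thus, with small constant steps, (1) converges in all bilinear games exactly when $\alpha>\frac{1+\beta_1}{2(1-\beta_1)}$.

These results concern exact gradients, simultaneous updates and small $\eta L/\epsilon$. We do not compute the constants of Theorem 1, and its upper bound applies only to the trajectories constructed. At $b=0$ we prove only Proposition 1.

## A Optimistic Adam in the Bilinear Case

We use two established ideas: the Hamiltonian view of zero-sum dynamics (e.g. Bailey & Piliouras, 2019), and averaging and adiabatic invariance (Arnold, 1989, §52).

Let $\Delta$ denote the forward difference in $t$. For a scalar sequence $r$, put $\Phi[r]=\Delta\varphi(r)/\Delta r$, read as $\varphi'(r)$ when $\Delta r=0$. If $r$ is a coordinate of $g$, let $u[r]$ and $U[r]$ be the matching coordinates of $u$ and $U$, and put $e[r]=U[r]-\Phi[r]$.

The leading terms in the next lemma correspond to the expansions of Cattaneo et al. (2024) and Feng et al. (2026). We need the remainder to decay with $|r|$, because we sum it over exponentially many steps. All lemmas are proved in Appendix A.3.

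**Lemma 1.** *There are $\lambda,d_*\in(0,1)$ and $C$, depending only on $(\alpha,\beta_1,\beta_2)$, with the following property. Let $r$ be a coordinate of $g$, let $d_t=\Delta r_t$, and put $d_t=0$ for $t\le0$. If $|d_l|\le d_*$ for all $l<t$, then*

$$|u[r]_t-\varphi'(r_t)|\le Cw(r_t)\sum_{l\ge1}\lambda^l|d_{t-l}|\le1.\tag{2}$$

*If also $|d_t|\le d_*$ and $t\ge2$, then*

$$|e[r]_t-\psi(r_t)d_t|\le C\sum_{l\ge0}\lambda^l\Big(w(r_t)\,|d_{t-l}-d_{t-l-1}|+w(r_t)^2d_{t-l}^2\Big).\tag{3}$$

Since $\Delta g_t=-h_tBU_t$, induction with (2) gives $|u[r]_t|\le2$ and $|d_t|\le(2+4\alpha)h_tL\le d_*$ whenever all $h_tL$ are small. The lemma then applies at all times.

### A.1 Proof of Theorem 1

**Coordinates.** Write $Ay=(q,P_1,P_2)$ and $-A^Tx=(p,Y_1,Y_2)$, and put $X_j=P_j-\kappa_jq$. Then $(p,q,X_1,Y_1,X_2,Y_2)$ are linear coordinates for $z$, and

$$\Delta p=h\Big(U[q]+\sum_j\kappa_jU[P_j]\Big),\qquad \Delta q=-hU[p],$$

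$$\Delta X_j=-h\delta_jU[Y_j],\qquad \Delta Y_j=h\delta_jU[P_j].$$

Here $h$ is the current step size. Define the energies

$$W_j=\varphi(X_j)+\varphi(Y_j),\qquad E=\varphi(p)+\varphi(q)+\sum_j\big(\varphi(X_j+\kappa_jq)-\varphi(X_j)\big),$$

and the *work* and *friction*

$$\xi_j=(\Phi[X_j]-\Phi[P_j])\Delta X_j,\qquad F_j=e[P_j]\Delta X_j+e[Y_j]\Delta Y_j .$$

Substituting $\Phi=U-e$, the terms in $U$ cancel and leave the exact identities

$$\Delta W_j=\xi_j-F_j,\tag{4}$$

$$\Delta E=-\xi_1-\xi_2-e[p]\Delta p-\Big(e[q]+\sum_j\kappa_je[P_j]\Big)\Delta q.\tag{5}$$

Both step size schedules satisfy $|\Delta h|=O(h^2)$ and $h_{t-l}\le(1+l)h_t$. By (2), the second differences of $g$ are $O(h^2)$ after the first two steps. Lemma 1 therefore gives

$$U[r]=\varphi'(r)+O(hw(r)),\qquad e[r]=\psi(r)\Delta r+O(h^2w(r)).\tag{6}$$

We have left out the first step and a start-up error $O(h_1\lambda^t)$. They contribute $O(h_1)$ in total to the sums below.

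Durations are measured in *flow time* $s$, where $\Delta s=h$. The notation $o(1)$ refers to the limit $h_1\to0$, uniformly in time, with all other constants fixed. In case (b) this means $t_0\to\infty$.

**The hot and cold states.** Let $\rho=2b/a$. For $0<r\le\rho$, the strictly convex function

$$H_r(p,q)=\varphi(p)+\varphi(q)-\varphi'(r)q$$

has its minimum at $(0,r)$. Let $D_r(I)$ be its sublevel set of area $I$, and let $\min H_r+\mathcal E_r(I)$ be the corresponding level. Put

$$M_r(I)=a\iint_{D_r(I)}(\rho-|p|-|q|)\,w(p)^2w(q)^2\,dp\,dq .$$

**Lemma 2.** *There are $0<r_{\rm hot}<r_{\rm cold}<\rho$, $G>0$ and $0<I_1<I_2<I_3<I_4$ such that:*

1. *$M_{r_{\rm hot}}$ is positive on $(0,I_3]$ and negative on $[I_4,2I_4]$.*
2. *$M_{r_{\rm cold}}$ is positive on $(0,I_1]$ and negative on $[I_2,2I_4]$.*
3. *$\Gamma=\mathcal E_{r_{\rm hot}}-\mathcal E_{r_{\rm cold}}$ is at least $3G$ on $[I_3,I_4]$ and at most $G$ on $[I_1,I_2]$.*

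Define $\kappa_1,\kappa_2$ by

$$\kappa_1+\kappa_2=\varphi'(r_{\rm cold}),\qquad \kappa_1-\kappa_2=\varphi'(r_{\rm hot}).$$

Call the state *cold* when $X_1,X_2$ have the same sign and *hot* otherwise. The *band* of the state is $[I_1,I_2]$ or $[I_3,I_4]$, respectively. As $|X_1|,|X_2|\to\infty$, the function $E$ tends to $H_{r_{\rm cold}}$ or $H_{r_{\rm hot}}$, up to the reflection $(p,q)\mapsto(-p,-q)$.

Since $\kappa_1+\kappa_2<1$, the function $E$ is strictly convex and coercive in $(p,q)$. The *action* $I$ of the current iterate is the area enclosed by the level curve of $E$ through $(p,q)$, with $X_1,X_2$ held fixed.

**The induction hypotheses.** Let $N=\delta_1W_2/(\delta_2W_1)$. For constants chosen below, we maintain:

- (H1) $I_1/2\le I\le3I_4/2$.
- (H2) $hW_j\ge\Lambda$ for $j=1,2$.
- (H3) $\delta_jh\log W_j\le C_1$ for $j=1,2$, and in case (b) also $W_j^2=O(s)$.
- (H4) $N\ge n$.

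In case (b) we normalize flow time by $s_t=(\eta/\epsilon)\sum_{1\le l<t+t_0}l^{-\gamma}$. Then $s_t=\Theta((t+t_0)^{1-\gamma})$ and $h=\Theta(s^{-\gamma/(1-\gamma)})$. By (H3), $h$ changes by a factor $1+o(1)$ over any flow time $O(W_j)$.

The next two lemmas apply for as long as (H1)–(H3) hold. A *half-turn* of pair $j$ is the interval between consecutive sign changes of $Y_j$.

**Lemma 3.** *There are $c_0,C_0>0$, independent of $\delta_1,\delta_2\in(0,1]$ and of $K\ge1$, such that:*

1. *$X_j$ changes sign once in each half-turn, and its speed is $(1+o(1))\delta_j$ while $|X_j|\le W_j/2$. Consecutive sign changes of $X_j$, and of $Y_j$, are $(2+o(1))W_j/\delta_j$ apart.*
2. *Over a half-turn, $\sum|\xi_j|\le C_0$. The steps with $|X_j|>K$ contribute at most $C_0/K$.*
3. *Over a half-turn, $\sum F_j\ge c_0\delta_jh\log W_j-o(1)$. Over any subinterval of it, $|\sum F_j|\le C_0\delta_jh\log W_j+o(1)$.*

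A *passage* of pair $j$ is a maximal interval on which $|X_j|\le K$. Maximal unions of overlapping or adjacent passages are *busy* intervals, and the remaining intervals are *quiet*. A passage lasts $O(K/\delta_j)$, and passages of the same pair are at least $\Lambda/h$ apart. So a busy interval contains at most one passage of each pair.

**Lemma 4.** *There is $C_*\ge1$ such that, for every $\theta>0$, the following holds if $K$ is large, $\delta_1,\delta_2$ are small, and then $h_1$ is small.*

1. *In a quiet interval, $I$ stays within $\theta$ of the convex hull of its initial value and the current band. After flow time $C_*/h$ it stays within $\theta$ of the band.*
2. *In a busy interval, $I$ varies by at most $\theta$, and $E$ changes by $-\sum(\xi_1+\xi_2)+o(1)$.*

**Choice of constants and initialization.** Put $C_1=2(C_0+1)/c_0$ and $C_2=C_0(1+C_1)+1$. By (4), Lemma 3 and (H3), $W_j$ varies by at most $C_2$ in a half-turn. Choose an integer $k\ge5$ with

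$$\frac{G(k-5)}2-6C_0-\frac{G(k+1)}{10}\ge1,\tag{7}$$

and put $n=2k$ and $\Lambda=30kC_*$. Take $\theta<I_1/10$ small, then $K$ large and $\delta_1$ small, as required by Lemma 4 and Step 2 below. Next take $\delta_2$ so small that

$$C_0C_1\frac{\delta_2}{\delta_1}\le\frac G{20},\qquad C_2(k+1)(n+2)^2\frac{\delta_2}{\delta_1}<1.\tag{8}$$

This fixes the game. Let $W_*=4\Lambda\delta_1/(\delta_2h)$ in case (a) and $W_*=\sqrt{s_1}$ in case (b). We start anywhere in the nonempty open set

$$|Y_1|,|Y_2|<1,\qquad W_*<W_1<2W_*,\qquad n+1<N<n+2,\qquad I_1<I<I_4 .$$

We argue up to the first failure of (H1)–(H4) and show that each of them holds with room to spare. It follows that no failure occurs.

**Step 1: the small oscillation persists.** Call a quiet interval *long* if it lasts at least $C_*/h$. The first quiet interval is long. Any three consecutive busy intervals contain two passages of the same pair, so at least one of the two quiet intervals between them is long.

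By Lemma 4, $I$ is within $\theta$ of $[I_1,I_4]$ at the end of a long quiet interval. At most two busy intervals and one quiet interval come before the next long one. Hence $I$ always stays within $5\theta<I_1/2$ of $[I_1,I_4]$, which gives (H1).

**Step 2: two switches produce work.** Call a passage *clean* if no passage of the other pair comes within flow time $2C_*/h$ of it. A clean passage is a busy interval by itself, and it follows a long quiet interval. By Lemmas 3 and 4, the total work in its half-turn equals the drop in $E$ across the passage, up to $O(1/K)+o(1)$.

Let $J=\min H_{r_{\rm hot}}-\min H_{r_{\rm cold}}$. Up to an error that tends to zero with $\theta$, $1/K$ and $h$, this work is

$$J+\Gamma(I)\ge J+3G\quad\text{from hot to cold, where } I\in[I_3,I_4],$$

$$-J-\Gamma(I)\ge-J-G\quad\text{from cold to hot, where } I\in[I_1,I_2].$$

We choose the constants so that the error is at most $G/2$.

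A *run* is a sequence of consecutive clean passages of one pair, at all of which the $X$-coordinate of the other pair has the same sign. The two kinds of switch alternate along a run. Any two consecutive half-turns of a run therefore have total work at least $G$.

Suppose that $k$ consecutive passages of one pair consist of at most two unclean passages and at most three runs. Then all but at most five of them can be paired in this way, and their half-turns have

$$\text{total work}\ \ge\ G(k-5)/2-5C_0.\tag{9}$$

**Step 3: upper bounds.** If a half-turn starts with $\delta_jh\log W_j\ge C_1/2$, then its friction exceeds its work by Lemma 3, and it lowers $W_j$. Since $h$ is nonincreasing, $\delta_jh\log W_j\le C_1/2+o(1)$ at all times.

Moreover, each half-turn adds at most $3C_2W_j$ to $W_j^2$ and at least $W_j$ to $s$. In case (b) we start with $W_j^2<4s$, so $W_j^2=O(s)$ throughout. This gives (H3).

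**Step 4: the two large pairs never synchronize.** We show that $N$ cannot descend through the interval

$$\mathcal N=\Big[n+\frac1{2k},\ n+\frac1k\Big].$$

Near this interval $N$ changes by $o(1)$ per step, so it cannot jump over it. Suppose that $N\in\mathcal N$ at some time. Consider the window from that time to the end of the $k$-th complete half-turn of pair 2. By Lemma 3 the window meets at most $(k+1)(n+2)$ half-turns of pair 1. Both $W_j$ thus vary by $O(1)$ in the window, and $N$ varies by $o(1)$.

Let $\vartheta(s)$ count the sign changes of $X_1$, interpolated linearly in $s$. Let $\vartheta_1,\dots,\vartheta_k$ be its values at the sign changes of $X_2$ in the $k$ complete half-turns. By Lemma 3,

$$\vartheta_{i+1}-\vartheta_i=N+o(1)\in\Big[n+\frac1{4k},\ n+\frac2k\Big].$$

So the numbers $\vartheta_i-in$ increase, with gaps at least $1/(4k)$, through a range of length at most $2-2/k$.

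Passage $i$ can be unclean only if $\vartheta_i$ is within $3C_*/\Lambda=1/(10k)$ of an integer. This happens for at most two indices. Since $n$ is even, the sign of $X_1$ at a clean passage is determined by the parity of $\lfloor\vartheta_i-in\rfloor$. The clean passages therefore form at most three runs, and (9) applies to pair 2.

In the window $W_2\le W_1$ by (8). By (H3), (8) and Lemma 3, the friction of pair 2 is then at most $G/10$ per half-turn. The initial partial half-turn has work at least $-C_0$. By (7), $W_2$ increases by at least $1$ over the window.

Meanwhile $W_1$ increases by at most $C_2(k+1)(n+2)$, which is less than $W_1/W_2$ by (8). So $N$ is larger at the end of the window than at its start. Repeating the argument whenever $N\in\mathcal N$ gives $N\ge n+1/(2k)-o(1)$ at all times. This gives (H4).

**Step 5: growth.** Divide the half-turns of pair 1 into blocks of $k$. Since $N\ge2k$, a block extended by one half-turn on each side contains at most one sign change of $X_2$. The block thus has at most one unclean passage and at most two runs, and (9) applies.

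Put $c_*=G/(20C_0\delta_1)$. If $h\log W_1\le c_*$ at the start of a block, the friction is at most $G/10$ per half-turn. By (7), the block then increases $W_1$ by at least $1$. In every block $W_1$ varies by at most $kC_2$.

In case (a) it follows that $W_1\ge W_*-O(1)$ at all times, and that $W_1\ge e^{c_*/h}-O(1)$ eventually. As $W_2\ge n\delta_2W_1/\delta_1$, the first bound gives (H2). Since $(p,q)$ is bounded, $\|z_t\|=\Theta(W_1+W_2)$. The second bound and (H3) now give $\|z_t\|=e^{\Theta(1/h)}$ for large $t$, while $\|z_1\|=O(1/h)$. Restoring the units proves (a).

In case (b), (H3) gives $h\log W_1=o(1)$, so every block increases $W_1$ by between $1$ and $kC_2$. A block thus adds $\Theta(W_1)$ to both $W_1^2$ and $s$, whence $W_1=\Theta(\sqrt s)$. By (H3) and (H4), also $W_2=\Theta(\sqrt s)$. Therefore

$$hW_j=\Theta\big(s^{1/2-\gamma/(1-\gamma)}\big).$$

The exponent is positive because $\gamma<1/3$, so (H2) holds for large $t_0$. Finally $\|z_t\|=\Theta(\sqrt{s_t})=\Theta(t^{(1-\gamma)/2})$. $\square$

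### A.2 Proof of Theorem 2

Let $H_t=\sum_i\varphi(g_{t,i})$ and $d_t=\Delta g_t=-hBU_t$. Fix $\lambda_1\in(\lambda,1)$ and put

$$Q_t=\sum_iw(g_{t,i})^2d_{t,i}^2,\qquad S_t=\sum_{l\ge0}\lambda_1^lQ_{t-l}.$$

Unprimed constants depend only on $(\alpha,\beta_1,\beta_2)$. Primed constants may also depend on $A$, $h$ and $z_1$.

We have $w(g_{t,i})\le(1+l)w(g_{t-l,i})$. Hence (2) and the Cauchy–Schwarz inequality give $\|u_t-\varphi'(g_t)\|\le C\sqrt{S_t}$. Also $\|\varphi'(g_t)-\varphi'(g_{t-1})\|\le C\sqrt{S_t}$ and $S_{t-l}\le\lambda_1^{-l}S_t$. For $t\ge3$ it follows that

$$\|U_t-\varphi'(g_t)\|\le C\sqrt{S_t},\qquad\|d_t-d_{t-1}\|\le ChL\sqrt{S_t}.\tag{10}$$

Since $B$ is antisymmetric, $\langle U_t,d_t\rangle=0$, and so $\Delta H_t=-\sum_ie[g_i]_t\,d_{t,i}$. For $b<0$ we have $\psi\ge|b|w^2$. Applying (3), (10) and $|d_{t,i}|\le ChL$, we get

$$\Delta H_t\le-|b|Q_t+ChL\,S_t+C'\lambda^t,$$

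where the last term accounts for the first two steps.

Let $V_t=H_t+\frac12|b|(1+\lambda_1)S_{t-1}$. As $Q_t=S_t-\lambda_1S_{t-1}$, for small $hL$ we obtain

$$\Delta V_t\le-c\,(S_t+S_{t-1})+C'\lambda^t.\tag{11}$$

In particular $g_t$ is bounded, so $\|d_t\|\le C'\sqrt{S_t}$. By (10), $\|B\varphi'(g_t)\|\le C'\sqrt{S_t}$. Since $g_t$ lies in the range of $B$,

$$c'\|g_t\|^2\le\langle g_t,\varphi'(g_t)\rangle\le C'\|g_t\|\,\|B\varphi'(g_t)\|.$$

Hence $H_t\le\|g_t\|^2/2\le C'S_t$, and (11) yields $V_{t+1}\le(1-c')V_t+C'\lambda^t$. So $g_t$ decays geometrically. Because $\|u_t\|\le\|\hat m_t\|$, the steps $hU_t$ also decay geometrically. Thus $z_t$ converges at a linear rate to a point with $Bz=0$. $\square$

### A.3 Omitted Proofs

*Proof of Proposition 1.* Write $\beta=\beta_1$ and $\bar\beta=(1+\beta)/2$. We claim that $\|g_{t+1}\|\ge\bar\beta\|g_t\|$ for all $t$. If this holds at all earlier times, then $\|g_{t-l}\|\le\bar\beta^{-l}\|g_t\|$. Using $\|u_l\|\le\|\hat m_l\|$ we get $\|\Delta g_t\|\le ChL\|g_t\|$, which proves the claim for small $hL$.

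Suppose that $g_t\to0$. Then $u_t=(1+o(1))m_t$ coordinatewise as $t\to\infty$. So $Z_t=(g_t,m_{t-1})$ satisfies $Z_{t+1}=(T+o(1))Z_t$ on $\operatorname{range}(B)^2$, for a constant matrix $T$. The eigenvalues $\zeta$ of $T$ solve

$$(\zeta-1)(\zeta-\beta)+i\omega(1-\beta)\big((1+\alpha)\zeta-\alpha\big)=0,$$

where $i\omega$ ranges over the nonzero eigenvalues of $hB$.

If $|\zeta|=1$, multiplying by $(1+\alpha)\bar\zeta-\alpha$ and taking real parts gives

$$(\operatorname{Re}\zeta-1)(1+\beta+2\alpha\beta-2\alpha\operatorname{Re}\zeta)=0.$$

For $b\ge0$ this forces $\zeta=1$, which is not a root. As $|\omega|\to\infty$, the roots tend to $\infty$ and $\alpha/(1+\alpha)$. By continuity, exactly one root lies outside the unit circle for every $\omega\ne0$. For small $\omega$ the other root is close to $\beta$. So $T$ has no eigenvalue with modulus in $[\bar\beta,1]$.

Perron's theorem in the form of Pituk (2002) states that a solution of $Z_{t+1}=(T+o(1))Z_t$ either vanishes eventually or has $\|Z_t\|^{1/t}$ converging to the modulus of an eigenvalue of $T$. This contradicts $\bar\beta^{\,t-1}\|g_1\|\le\|Z_t\|\to0$. $\square$

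*Proof of Lemma 1.* Fix $\lambda\in(\sqrt{\beta_2},1)$, and write $r=r_t$ and $w=w(r_t)$. The bias-corrected moments are averages with weights $\pi_{i,l}=(1-\beta_i)\beta_i^l/(1-\beta_i^t)$, for $0\le l<t$. Put

$$\mu_i=\sum_l\pi_{i,l}(r_{t-l}-r),\qquad\Sigma_i=\sum_l\pi_{i,l}(r_{t-l}-r)^2.$$

Then $|\mu_i|\le\sqrt{\Sigma_i}\le C\sum_{l\ge1}\lambda^l|d_{t-l}|$.

We have $\hat m=r+\mu_1$ and $\sqrt{\hat v}=|r|+\nu$. Here $|\nu|\le\sqrt{\Sigma_2}\le1/2$, by Minkowski's inequality and the smallness of $d_*$. Hence

$$u[r]-\varphi'(r)=\frac{\mu_1w-r\nu w^2}{1+\nu w},$$

which gives (2). Squaring $|r|+\nu$ gives $2|r|\nu+\nu^2=2r\mu_2+\Sigma_2$, so $r\nu=|r|\mu_2+O(\Sigma_2)$. Therefore

$$u[r]-\varphi'(r)=\mu_1w-|r|\mu_2w^2+O\big(w^2(\Sigma_1+\Sigma_2)\big).$$

Next, $\sum_ll\pi_{i,l}=\tau_i+O(\lambda^t)$ and $|d_t|\le\sum_{l=0}^{t-1}|d_{t-l}-d_{t-l-1}|$. Comparing $r_{t-l}-r$ with $-ld_t$ thus gives

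$$\mu_i=-\tau_id_t+O\Big(\sum_{l\ge0}\lambda^l|d_{t-l}-d_{t-l-1}|\Big).$$

Let $R_t$ be the sum in (3), and let $\chi(r)=(a|r|-\tau_1)w(r)^2$. We have shown that

$$u[r]_t=\varphi'(r)+\chi(r)d_t+O(R_t).$$

On $[r-1,r+1]$, both $\chi$ and $\varphi''$ are Lipschitz with constant $O(w^2)$. The same expansion at time $t-1$, and Taylor's formula, give

$$u[r]_{t-1}=\varphi'(r)+(\chi(r)-w^2)d_t+O(R_t),\qquad\Phi[r]_t=\varphi'(r)+\tfrac12w^2d_t+O(R_t).$$

Since $\chi+(\alpha-\frac12)w^2=\psi$, this proves (3). $\square$

*Proof of Lemma 2.* The functions $M_r(I)$ and $\mathcal E_r(I)$ are continuous in $(r,I)$. For $r<\rho$ the integrand of $M_r$ is positive near $(0,r)$, so $M_r(I)>0$ for small $I$.

For $r=\rho$, the set $I^{-1/2}(D_\rho(I)-(0,\rho))$ tends to a centered ellipse $\Omega$ as $I\to0$. Near $(0,\rho)$ we have $\rho-|p|-|q|=-|p|-(q-\rho)$, and the odd term integrates to zero over $\Omega$. Hence

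$$I^{-3/2}M_\rho(I)\to-a\,w(\rho)^2\iint_\Omega|p|\,dp\,dq<0.$$

Choose $I_4$ so that $M_\rho<0$ on $(0,2I_4]$ and $D_r(I_4)\subset\{q>0\}$ for all $r\in[\rho/2,\rho]$. Choose $r_{\rm hot}\in(\rho/2,\rho)$ so close to $\rho$ that $M_{r_{\rm hot}}<0$ on $[I_4,2I_4]$. Then choose $I_3$ to complete item 1.

The function $\varphi(r+x)-\varphi(r)-\varphi'(r)x$ has second derivative $w(r+x)^2$ in $x$. For $x>-r_{\rm hot}$ and $x\ne0$, it is therefore strictly smaller at $r=\rho$ than at $r=r_{\rm hot}$. Comparing sublevel sets gives $\mathcal E_{r_{\rm hot}}>\mathcal E_\rho$ on $(0,I_4]$. Let $4G$ be the minimum of their difference on $[I_3,I_4]$.

Choose $I_2<I_3$ with $\mathcal E_{r_{\rm hot}}(I_2)\le G$. Choose $r_{\rm cold}\in(r_{\rm hot},\rho)$ so close to $\rho$ that $M_{r_{\rm cold}}<0$ on $[I_2,2I_4]$ and $\Gamma\ge3G$ on $[I_3,I_4]$. Finally choose $I_1$ to complete item 2. $\square$

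*Proof of Lemma 3.* Drop the index $j$, and let $W$ be the energy at the start of the half-turn. By (H2), $W\to\infty$ as $h\to0$. By (H1), $q$ is bounded, so (6) gives

$$\Delta X=-h\delta\big(\operatorname{sgn}Y+O(w(Y))\big),\qquad\Delta Y=h\delta\big(\operatorname{sgn}X+O(w(X))\big).$$

Whenever one coordinate is at least $\sqrt W$ in absolute value, the other moves monotonically at speed $(1+o(1))\delta$. The strips $|X|\le\sqrt W$ and $|Y|\le\sqrt W$ are therefore crossed in flow time $O(\sqrt W/\delta)$. Outside them the velocity is $\delta(-\operatorname{sgn}Y,\operatorname{sgn}X)+o(\delta)$. So the pair follows the square $|X|+|Y|=W$ to within $o(W)$, which gives item 1.

Compare sums with integrals where $|X|\le W/2$, and use $w(X)=O(1/W)$ elsewhere. Over a half-turn this gives

$$\sum\delta h\,w(X)^2=O(1),\qquad\sum_{|X|>K}\delta h\,w(X)^2=O(1/K),$$

$$\sum\delta h\,w(X)=O(\log W),\qquad\sum w(X)(\Delta X)^2=\Theta(\delta h\log W).$$

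The same bounds hold for $Y$. Item 2 follows because $\Phi[X]-\Phi[P]=O(w(X)^2)$.

For item 3, use (6), $\Delta P=\Delta X+\kappa\Delta q$ and $\psi(P)=aw(X)+O(w(X)^2)$. They give

$$F=a\,w(X)(\Delta X)^2+a\,w(Y)(\Delta Y)^2-a\kappa\delta\,h\,w(X)\varphi'(Y)\,\Delta q+\mathrm{err},$$

$$\mathrm{err}=O\big(\delta h^2(w(X)^2+w(Y)^2)+\delta h^3(w(X)+w(Y))\big).$$

The first two terms are nonnegative and sum to $\Theta(\delta h\log W)$. The sequence $h\,w(X)\varphi'(Y)$ has size and total variation $O(h)$, and $q$ is bounded. Summation by parts thus bounds the sum of the third term by $O(h)$ on any subinterval. The errors sum to $O(h+h^2\log W)$, and the second part is absorbed once $h\ll\delta$. $\square$

*Proof of Lemma 4.* All estimates are taken on the compact region where the action lies in $[I_1/4,2I_4]$. There the periods of the orbits with $X_1,X_2$ frozen are bounded above and below.

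*Quiet intervals.* After a reflection if necessary, $E$ and its $(p,q)$-gradient are within $O(1/K)$ of those of $H_r$, where $r$ is $r_{\rm hot}$ or $r_{\rm cold}$. Let $\tilde E=E+\sum(\xi_1+\xi_2)$, with the sum taken from the start of the interval. The interval meets at most two half-turns of each pair. By Lemma 3, $\tilde E=H_r+O(1/K)$ throughout.

Cut the interval into pieces, each lasting one period of the orbit of $\dot p=\partial_qH_r$, $\dot q=-\partial_pH_r$ through its first point. By (6) and Gronwall's inequality, the iterates of a piece stay within $O(1/K+h)$ of that orbit. Also $e[P_j]=O(h/K)$. By (5), $\tilde E$ varies by $O(h)$ within the piece, and its net change is

$$-h\oint\big(\psi(p)\dot p^2+\psi(q)\dot q^2\big)\,ds+h\big(O(1/K)+o(1)\big).$$

By Green's theorem, the integral equals

$$\iint_{D_r(I)}\big(\psi(p)\varphi''(q)+\psi(q)\varphi''(p)\big)\,dp\,dq=-M_r(I),$$

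where $I$ is the area enclosed by the orbit.

By Lemma 2, outside the band $M_r$ points toward the band and has absolute value at least some $m>0$. So whenever $\tilde E$ is more than $O(1/K)$ away from the energies of the band, a piece moves it toward them by at least $mh/2$. This can continue for at most $O(1/h)$ pieces. Since area is a continuous increasing function of the energy level, item 1 follows.

*Busy intervals.* The statement about $E$ follows from (5), since the remaining terms are $O(h^2)$ per step and the interval has bounded flow time.

By Lemma 3, during the interval each $X_j$ either has velocity $\pm\delta_j+o(1)$ or has absolute value at least $W_j/3$. By (6) and Gronwall's inequality, $(p,q)$ stays within $o(1)$ of a solution of

$$\dot p=\partial_qE,\qquad\dot q=-\partial_pE,\qquad X_j(s)=X_j(0)\pm\delta_js,$$

where $X_j(0)=\pm\infty$ is allowed. It remains to show that $I$ varies by at most $\theta/2$ along such a solution when $\delta=\max_j\delta_j$ is small.

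Use the parameters $\sigma_j=\varphi'(X_j)\in[-1,1]$. As $|X_j|\to\infty$,

$$\partial_{\sigma_j}E=\frac{\varphi'(X_j+\kappa_jq)-\varphi'(X_j)}{w(X_j)^2}\to\kappa_jq,$$

so $E$ is $C^1$ up to the boundary of the parameter square. The area below a level has derivative $T$ with respect to the level, where $T$ is the period. Its derivative with respect to $\sigma_j$ is $-\oint\partial_{\sigma_j}E\,ds$. Therefore

$$\dot I=\sum_j\Big(T\,\partial_{\sigma_j}E-\oint\partial_{\sigma_j}E\,ds\Big)\dot\sigma_j .$$

Each bracket is uniformly continuous and has mean zero on every frozen orbit.

Cut time into frozen periods. On each of them, the distance of the solution from the frozen orbit tends to zero uniformly as $\delta\to0$. Also $\dot\sigma_j=\pm\delta_jw(X_j)^2$ changes by a factor $1+O(\delta)$. The change of $I$ over one period is thus at most $\varepsilon(\delta)$ times the variation of $\sigma$ in that period, where $\varepsilon(\delta)\to0$.

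Each $\sigma_j$ is monotone, so the total variation of $\sigma$ is at most $4$. An incomplete period adds $O(\delta)$. Hence $I$ varies by at most $4\varepsilon(\delta)+O(\delta)$, which is less than $\theta/2$ for small $\delta$. $\square$
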